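# Branching Determines the Size of Stable Recursive Networks for Fuzzy Tree Automata With Graded Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fuzzy tree automata can be stably encoded in sigmoid recursive networks when their input symbols are crisp. The purpose of this paper is to determine how many neurons are needed when the input vertices carry real membership degrees. We fix a max–min automaton and require accuracy ε on all trees, under neuron errors bounded by a fixed, sufficiently high power of ε. For any fixed number of sigmoid layers, at least two, we prove a dichotomy. If no useful state can be produced from two copies of itself, a number of neurons independent of ε suffices. Otherwise O(log(1/ε)) neurons suffice and Ω(log(1/ε)/(log log(1/ε))³) are necessary, even with high-order connections and unrestricted weights. The obstruction is topological. It disappears when the input degrees lie on a uniform grid of spacing proportional to ε.**

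***Index Terms*—Fixed points, fuzzy tree automata, node complexity, recursive neural networks, stability, Strahler number.**

## I. Introduction

The injection of automata into neural networks relies on stability: the errors of the analog units must not build up as the input grows. Stable encodings are known for finite-state automata [17], fuzzy finite-state automata [8], [18], and tree automata [5]. Gori and Petrosino [10] treated nondeterministic fuzzy frontier-to-root tree automata (NFFRTAs).

Their motivating examples are drawings of houses and interpretations of satellite images, in which each vertex of the pattern has its own real membership degree. Their encoding, however, reads crisp symbols. The only degrees are those of the rules, and determinization absorbs them into finitely many states. This leaves a natural question. *If the degrees come with the input, must the network grow as the required accuracy increases?*

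For instance, suppose that the degree of an assembly is the least degree of its components, and consider two situations.

1) Components are added one at a time, so that the pattern is a chain.
2) Any two assemblies may be joined, so that the pattern is an arbitrary binary tree.

In both cases each vertex computes the minimum of two numbers, which a fixed number of sigmoid neurons can approximate as closely as desired. We show that a fixed number of neurons also suffices for stability in the first case. In the second it does not, if the noise tolerance is polynomial in the accuracy ε.

More generally, call an automaton *branching* if some useful state can be produced from two copies of itself. Every nonbranching automaton has two-layer encodings with $O(1)$ neurons, and every automaton has two-layer encodings with $O(\log(1/\varepsilon))$ neurons. Both tolerate errors of size $\varepsilon^{O(1)}$. For a branching automaton, an encoding with $n$ neurons in $L$ layers that tolerates errors of size δ must satisfy

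$$nL^2\,\bigl(1+\log n+\log\log(1/\delta)\bigr)^3=\Omega(\log(1/\varepsilon)).$$

The node complexity bounds of [9] concern crisp inputs and a growing number of states. Noise is known to make the memory of a network finite [6], [14], but the underlying packing argument gives only $n\log(1/\delta)=\Omega(\log(1/\varepsilon))$. This forces no growth when δ is a power of ε. The relation between analog memory and fixed points is studied in [20] for recurrent networks. Recurrent ReLU networks of fixed size can reach arbitrary accuracy by running longer on an input presented once [1], [12]. Here, new inputs arrive at every vertex and no extra time is available. To our knowledge, neither the dichotomy nor the lower bound has been obtained before.

The reason for the dichotomy is as follows. Along a chain, a small network can run a clock and restore one level of membership at each step, so it needs no fixed points. On a tree, the clocks of different subtrees must be merged. We show that any continuous way of merging them creates fixed points at all levels, and a small network has too few.

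Section II introduces graded trees and branching automata. Section III describes the encodings, and Section IV proves the lower bound. Section V indicates what remains open.

## II. Fuzzy Tree Automata on Graded Trees

### A. Basic Background

*Definition 1:* An *NFFRTA* $\mathcal A$ consists of a ranked alphabet Σ of maximum rank $r$, a finite set $K$ of states, a set $F\subseteq K$ of final states, and finitely many rules
$$a(q_1,\dots,q_j)\xrightarrow{\rho}q,$$
where $a\in\Sigma$ has rank $j$ and $\rho\in(0,1]$. A *run* assigns states to the vertices of a Σ-tree in accordance with the rules. A state is *useful* if it occurs in a run with a final state at the root.

*Definition 2:* A *graded tree* is a finite ordered tree in which each vertex $v$, with children $v1,\dots,vj$ and $j\le r$, has a label $U_v\in[0,1]^\Sigma$ that vanishes on the symbols of rank other than $j$. The degree of state $q$ at $v$ is

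$$\mu_v(q)=\max_{a(q_1,\dots,q_j)\xrightarrow{\rho}q}\min\{\rho,\,U_v(a),\,\mu_{v1}(q_1),\dots,\mu_{vj}(q_j)\}.\tag{1}$$

The maximum includes an additional term 0, and missing children have degree 0. The *acceptance degree* $\mu_{\mathcal A}(t)$ is the largest degree of a final state at the root of $t$.

With one-hot labels this is the usual max–min acceptance degree. For the constructions we assume that there is a single final state and that all $m=|K|$ states are useful. To arrange this, copy each rule with a final target to a new final state, and then delete the useless states. The case $\mu_{\mathcal A}\equiv0$ is trivial.

We call the arguments on the right of (1) *items*. An item is a constant, a label entry, or a *pair* consisting of a child and a state. Suppose that each item α, with true value $\mu_\alpha$, also has a computed value $x_\alpha$. Let $E$ be the value of (1) on the computed values.

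*Lemma 1:* Some item satisfies $\mu_\alpha\ge\mu_v(q)$ and $x_\alpha\le E$. Some item satisfies $\mu_\alpha\le\mu_v(q)$ and $x_\alpha\ge E$.

*Proof:* Take the term of the maximum with the largest true value and, in it, the item with the least computed value. For the second assertion, exchange true and computed values. ∎

### B. Branching Automata

*Definition 3:* $\mathcal A$ is *branching* if there are a useful state $q$ and a Σ-tree with two holes that has a run with $q$ at both holes and at the root.

The normalization above preserves this property.

*Example 1:* The rules $a\xrightarrow{1}q$ and $A(q,q)\xrightarrow{1}q$, with $q$ final, form a branching automaton that computes the least vertex degree. The automaton of [10, Example 1] has the binary rules $A(S_X,S_\lambda)\to S_\lambda$, $A(S_\xi,S_\xi)\to S_\lambda$, and $A(S_\xi,S_X)\to S_\xi$. It is not branching, but becomes so if $A(S_\lambda,S_\lambda)\to S_\lambda$ is added.

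The *Strahler number* $\mathrm{str}(v)$ of a leaf is 0. For an inner vertex it is the largest Strahler number of a child, increased by one if at least two children attain it. The leftmost child attaining it is *heavy*. Every other child has a Strahler number strictly below $\mathrm{str}(v)$. The next lemma is a classical pumping argument; see [7] for background.

*Lemma 2:* If $\mathcal A$ is not branching and $\mathrm{str}(v)\ge m$, then $\mu_v(q)=0$ for all $q$.

*Proof:* A positive degree yields a run on a Σ-tree with the shape of the subtree at $v$. It therefore suffices to prove the following for $s\ge1$: if a run uses at most $s$ states on a tree of Strahler number at least $s$, then the state of some vertex recurs at two incomparable descendants.

A lowest vertex with Strahler number at least $s$ has two children with Strahler number $s-1$. If its state occurs in both their subtrees, we are done. Otherwise one of these subtrees uses at most $s-1$ states. Then $s\ge2$, and induction applies. ∎

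## III. Encoding in Recursive Neural Networks

### A. Recursive Networks and Stability

Let $\sigma(u)=1/(1+e^{-u})$. A *recursive network* applies the same $n$ neurons, arranged in $L$ layers, at every vertex. The $d$ neurons of the last layer form the state vector $X_v$. A missing child is represented by a fixed nil vector in $\mathbb R^d$.

In a *first-order* network, each neuron applies σ to an affine function of $X_{v1},\dots,X_{vr}$, $U_v$, and the earlier layers. In a *high-order* network, polynomials of degree at most $r+1$ are allowed instead. The output is an affine function of the state at the root. Our lower bound permits any output function, including the thresholded one of [10].

*Definition 4:* A *δ-run* of the network is a computation in which the output of each neuron, at each vertex, is changed arbitrarily by at most δ. The network is an *$(\varepsilon,\delta)$-stable encoding* of $\mathcal A$ if, for every graded tree $t$, every δ-run has output within ε of $\mu_{\mathcal A}(t)$.

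Throughout, $\varepsilon,\delta\in(0,1/2]$, logarithms are binary, and implied constants may depend on $\mathcal A$.

### B. From Piecewise Linear Programs to Networks

An *expression* is built from variables and constants by addition, multiplication by constants, max, and min. A *program* with $D$ registers is a map Ψ whose $D$ coordinates are expressions, together with a nil vector. A *ξ-run* of the program assigns vectors $z_v\in\mathbb R^D$ to the vertices so that
$$\|z_v-\Psi(z_{v1},\dots,z_{vr},U_v)\|_\infty\le\xi .$$

*Lemma 3:* Let $0<\xi\le1/2$. Suppose that each coordinate of Ψ has at most $c$ symbols, with constants bounded by $1/\xi$. Suppose also that the nil vector and all ξ-runs lie in $[-c,c]^D$, on a class of graded trees closed under subtrees. Then there are a two-layer first-order network with at most $CD$ neurons and an affine map Π that turns each $\xi^C$-run of the network on this class into a ξ-run of the program. The weights and the coefficients of Π are bounded by $\xi^{-C}$, and $C$ depends only on $c$.

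*Proof:* Distribute sums and constant factors over max and min. Each coordinate becomes a max–min formula in $O(1)$ affine functions $f_i$, with coefficients $\xi^{-O(1)}$.

Evaluate this formula at random. At a binary max with candidates $f_i,f_j$, keep $f_i$ with probability $\gamma_{ij}=\sigma(\beta(f_i-f_j))$, and otherwise keep $f_j$. At a min, use $\gamma_{ji}$ instead. Since $|u|\sigma(-\beta|u|)\le1/\beta$, each comparison adds at most $1/\beta$ to the expected absolute error. For a suitable $\beta=O(1/\xi)$, the expected result is therefore within $\xi/2$ of the coordinate.

This expectation is a polynomial in the variables and the $\gamma_{ij}$, with bounded degree, $O(1)$ terms, and coefficients $\xi^{-O(1)}$. By polarization it is a constant plus a combination of $O(1)$ powers $u^j$, where each $u$ is a signed sum of $O(1)$ of these bounded quantities.

We realize the powers by the usual finite differences [19]. Each derivative of σ has only countably many zeros, so we can fix θ with $\sigma^{(j)}(\theta)\ne0$ for all $j\ge1$. For bounded $u$, Taylor's formula gives

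$$u^j=\frac1{\tau^j\sigma^{(j)}(\theta)}\sum_{i=0}^j(-1)^{j-i}\binom ji\sigma(\theta+i\tau u)+O(\tau).\tag{2}$$

The first layer reads the registers of the children through Π. It computes the $\gamma_{ij}$ and, for each variable $u$, the value $\sigma(\theta+\tau u)$, from which (2) with $j=1$ recovers $u$. The second layer computes the sigmoids in (2), and Π forms the required combinations. One spare neuron per register, with zero input and contribution $X-1/2$ to Π, makes Π surjective. Hence a suitable nil vector exists.

In a δ-run, the additional error is at most $\xi^{-O(1)}(\tau+\delta\tau^{-O(1)})$. Choosing first τ and then δ as sufficiently high powers of ξ makes it at most $\xi/2$. Induction on the tree completes the proof. ∎

In the programs below, each state $q$ has a register $x$ approximating $\mu_v(q)$, with nil value 0. These registers supply the computed values of the pairs. Thus $x_\alpha=\mu_\alpha$ unless α is a pair at an existing child. The output is the register $x$ of the final state.

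### C. Encoding of Arbitrary Automata

We push each computed degree up near odd multiples of a small number $h$, and down near even multiples. Its position relative to these barriers is computed over several vertices, by one folding step at each.

Let $J$ be least with $h=2^{-J}\le\varepsilon/3$. For $0\le i\le J$ put
$$s_i(x)=\bigl(\operatorname{dist}(x,2^{1-i}\mathbb Z),\ 2^{-i}-\operatorname{dist}(x,2^{1-i}\mathbb Z)\bigr).$$
Both components are nonnegative and 1-Lipschitz. Moreover $s_{i+1}=\varphi_i\circ s_i$, where
$$\varphi_i(u,u')=\bigl(\min(u,u'),\ \max(u,u')-2^{-i-1}\bigr).$$
Inequalities, maxima, and the addition of scalars are understood componentwise. The map $\varphi_i$ is monotone and commutes with the addition of scalars.

Each state has registers $x\in\mathbb R$ and $p_0,\dots,p_J\in\mathbb R^2$, all with nil value 0. With α ranging over the pairs, the program is

$$\begin{aligned}
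\bar p_i&=\max\Bigl(0,\ \max_\alpha\bigl(p_{\alpha,i}-|x_\alpha-E|\bigr)\Bigr),\\
p_0&=s_0(E),\qquad p_{i+1}=\varphi_i(\bar p_i),\\
x&=E+(4\xi/h)\bigl(\bar p_J^{(1)}-\bar p_J^{(2)}\bigr).
\end{aligned}\tag{3}$$

The first line is McShane's formula for extending a Lipschitz function [15]. It pools the work done at the children without having to select one of them. Set
$$\Delta=9\xi,\qquad w=(J+2)\Delta,\qquad \Gamma=2w+2\Delta,$$
and choose ξ so that $(J+5)\Gamma=h/2$.

*Lemma 4:* Every ξ-run of (3) satisfies $|x-\mu_v(q)|\le3h$ at all vertices and states.

*Proof:* We first show by induction on the tree that

$$|x-E|\le\Delta,\qquad p_i\le s_i(x)+2(i+1)\Delta.\tag{4}$$

The hypothesis at the children gives $\bar p_i\le s_i(E)+2(i+1)\Delta$. In particular,

$$0\le\bar p_J\le s_J(E)+\Gamma\le2h,\tag{5}$$

so $|x-E|\le8\xi+\xi=\Delta$. The bounds on the $p_i$ follow from (3), since the run error and the replacement of $E$ by $x$ together cost at most $2\Delta$.

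Now let $b$ be an odd multiple of $h$, so that $s_J(b)=(h,0)$. We prove by induction that $\mu_v(q)\ge b$ implies the following:

(i) $x\ge b-w$;

(ii) for $0\le i\le J$, if $x<b-i\Delta$, then $p_i\ge s_i(x)-(i+1)\Gamma$.

Take the first item α of Lemma 1. By induction, $b-w\le x_\alpha\le E$. Suppose that $E<b-i\Delta$. Then $x_\alpha<\mu_\alpha$, so α is a pair at an existing child, and $|x_\alpha-E|\le w$. Applying (ii) to α gives

$$\bar p_i\ge s_i(E)-(i+1)\Gamma-2w.\tag{6}$$

Assertion (ii) for $i=0$ follows from $p_0\ge s_0(x)-2\Delta$. If $x<b-(i+1)\Delta$ with $i<J$, then $E<b-i\Delta$, and (6) yields
$$p_{i+1}\ge s_{i+1}(x)-(i+1)\Gamma-2w-2\Delta.$$
This is (ii) for $i+1$.

Assertion (i) follows from (4) if $E\ge b-J\Delta$. Otherwise $|E-b|\le w\le\Gamma$, and (5) and (6) give
$$\bar p_J^{(1)}\ge h-(J+3)\Gamma,\qquad \bar p_J^{(2)}\le2\Gamma.$$
Their difference is at least $h/2$, so $x\ge E+2\xi-\xi\ge b-w$.

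If $b$ is an even multiple of $h$, then $s_J(b)=(0,h)$. Use the second item of Lemma 1, and the condition $x>b+i\Delta$ in (ii). The same argument shows that $\mu_v(q)\le b$ implies $x\le b+w$. Taking the nearest barrier of each kind gives $|x-\mu_v(q)|\le2h+w\le3h$. ∎

It follows that all registers are bounded and that $E\in[-1,2]$. On this interval $s_0$ is given by the fixed expression $(\min(|E|,|E-2|),\min(|E-1|,|E+1|))$. Lemma 3 therefore applies with $D=O(J)$ and $1/\xi=O(J^2/\varepsilon)$, and we obtain the following result.

*Theorem 1:* For every NFFRTA there is a constant $C$ such that, for every ε, it has a two-layer first-order $(\varepsilon,\varepsilon^C)$-stable encoding with at most $C\log(1/\varepsilon)$ neurons and weights bounded by $\varepsilon^{-C}$.

### D. Encoding With a Bounded Number of Neurons

We now restore one level at a time, as in the refresh cycle of a dynamic memory. For an integer $k\ge4$ put
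$$h=1/k,\qquad P=k+1,\qquad \xi=\frac{h}{8(m+3)P}.$$

The clock is a cyclic counter of bounded size, a device also used in [12]. It is advanced by
$$\mathrm{next}(c)=\max\bigl(0,\min(c+h,\ (8/h)(1-h/2-c))\bigr).$$
If $|c-ih|\le h/4$, this equals $c+h$ for $0\le i<k$, and 0 for $i=k$. A clock started at 0 thus has a *phase* $i\in\{0,\dots,k\}$ that advances modulo $P$. In a ξ-run it satisfies $|c-ih|\le(i+1)\xi\le P\xi\le h/8$.

Let ψ be the odd function with $\psi(u)=\max(0,\min(u,h/2-u))$ for $u\ge0$, and put
$$\mathrm{snap}(E,c)=E-\psi(E-c).$$
This value always lies between $E$ and $c$. It equals $c$ if $|E-c|\le h/4$, and $E$ if $|E-c|\ge h/2$.

Programs can also make exact finite case distinctions. If $e$ is within $1/4$ of an integer, then $\max(0,\min(1,2-4|e-i|))$ indicates whether that integer is $i$. Indicators are combined by max and min. An indicator χ selects a value $|u|\le2$ through $\chi u=\max(-2\chi,\min(2\chi,u))$.

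*Theorem 2:* For every nonbranching NFFRTA there is a constant $C$ such that, for every ε, it has a two-layer first-order $(\varepsilon,\varepsilon^C)$-stable encoding with at most $C$ neurons and weights bounded by $\varepsilon^{-C}$.

*Proof:* Take $k=\lceil2/\varepsilon\rceil$. One register stores $\min(\mathrm{str}(v),m)$, with nil value $-1$, and is updated by case distinction. Another stores a clock $c$.

If $\mathrm{str}(v)\ge m$, the clock and all registers $x$ are set to 0, which is correct by Lemma 2. Otherwise, the new clock value $c$ is 0 at a leaf, and is obtained by advancing the clock of the heavy child at an inner vertex. Each state then sets $x=\mathrm{snap}(E,c)$.

Fix $b=jh$ with $0\le j\le k$. For a vertex with $\mathrm{str}(v)<m$ and phase $i$, define
$$\omega(v)=(\mathrm{str}(v)+2)P+\bigl((i-j)\bmod P\bigr),$$
so that $\xi\omega(v)\le h/8$. We claim that $\mu_v(q)\ge b$ implies $x\ge b-\xi\omega(v)$. By Lemma 1 and induction, $E\ge b-h/8$.

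*Case 1:* $i=j$. Then $E\ge c-h/4$, so $\mathrm{snap}(E,c)\ge c\ge b-P\xi$. The claim follows because $\omega(v)\ge P+1$.

*Case 2:* $i\ne j$. Every child $u$ has $\omega(u)\le\omega(v)-1$. For the heavy child this follows from its phase, and for the others from their smaller Strahler numbers. Hence $E\ge b-\xi(\omega(v)-1)$. If $i>j$, then $c\ge b$, so $\mathrm{snap}(E,c)\ge\min(E,b)$. If $i<j$, then $E-c\ge3h/4$, so $\mathrm{snap}(E,c)=E$. Allowing for the run error ξ proves the claim.

Symmetrically, $\mu_v(q)\le b$ implies $x\le b+\xi\omega(v)$. The error is thus at most $9h/8\le\varepsilon$, and Lemma 3 applies with $D=m+2$. ∎

The same device handles branching automata when the input degrees are discrete.

*Theorem 3:* For every NFFRTA there is a constant $C$ with the following property. For every $k\ge4$, some two-layer first-order network with at most $C$ neurons is a $(2/k,k^{-C})$-stable encoding on the trees whose label entries are multiples of $1/k$.

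*Proof:* Round the rule degrees down to multiples of $h$, which changes the acceptance degree by at most $h$. Give each state its own clock. Constants, label entries, and missing children have clock 0. We maintain that an item with true value $jh$ and phase $i$ has error at most
$$\xi\bigl(2P+((i-j)\bmod P)\bigr)\le h/8.$$

Under this hypothesis, $|x_\alpha-E|\le h/4$ if $\mu_\alpha=\mu_v(q)$, and $|x_\alpha-E|\ge3h/4$ otherwise. The program can therefore select the first item of the former kind, which exists by (1). It sets $c=\mathrm{next}(c_\alpha)$ and $x=\mathrm{snap}(x_\alpha,c)$.

Write $\mu_v(q)=jh$. If the new phase is $j$, then snap returns $c$, and the error is at most $(P+1)\xi$. Otherwise snap returns $x_\alpha$, the error grows by at most ξ, and its bound grows by ξ. Lemma 3 applies with $D=2m$. ∎

## IV. Stability Analysis for Branching Automata

Fix a branching automaton and an $(\varepsilon,\delta)$-stable encoding of it, first-order or high-order. Put
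$$\ell=1+\log n+\log\log(1/\delta).$$
We make no assumption on how the network represents degrees. In particular, the existence of fixed points has to be proved.

### A. Reachable Sets

We first spend half of the noise tolerance on replacing σ. Let $R=\ln(8/\delta)$. The function σ is analytic and bounded by 1 on the strip $|\operatorname{Im}u|\le\pi/2$. By Bernstein's approximation theorem [21, Th. 8.2], a polynomial $Q$ of degree $O(R^2)$ approximates it within $\delta/4$ on $[-R,R]$. Hence
$$\tilde\sigma(u)=Q\bigl(\max(-R,\min(R,u))\bigr)$$
is continuous and within $\delta/2$ of σ everywhere. From now on the network uses $\tilde\sigma$.

Let $q$ be as in Definition 3, and let ρ be the least rule degree. We use three fixed pieces of input:

1) a Σ-tree with a run ending in $q$, in which the one-hot label of one leaf is multiplied by a number $x\in[0,\rho]$;
2) the tree with two holes from Definition 3;
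3) a tree with one hole, possibly trivial, with a run leading from $q$ to a final state.

Let $g(x)$ and $\Phi(z,z')$ be the state vectors computed on the first two pieces, and let $y(z)$ be the output computed on the third.

A *shape* is a finite binary tree. We write ∘ for a leaf and $ss'$ for the shape with subtrees $s,s'$. Give the leaves of a shape values $x_i\in[0,\rho]$. Replace its leaves and inner vertices by the first two pieces, and insert the result in the third. The graded tree so obtained has acceptance degree $\min_ix_i$.

An *evaluation* applies $g$ at the leaves of a shape and Φ at its inner vertices, with an error of at most $\delta/2$ per coordinate at each step. It describes a δ-run of the original network, so its result $z$ satisfies

$$|y(z)-\min_ix_i|\le\varepsilon.\tag{7}$$

Tile $\mathbb R^d$ by a grid of closed cubes of side $\delta/2$. Let $[Y]$ be the union of the cubes that meet $Y$. Its interior contains $Y$, and it is connected if $Y$ is. For a *level* $x\in[0,\rho]$ define

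$$\begin{aligned}
N_\circ&=[\{g(\rho)\}],& N_{ss'}&=[\Phi(N_s\times N_{s'})],\\
V_\circ&=[g([x,\rho])],& V_{ss'}&=[\Phi(V_s\times V_{s'})],\\
B_\circ&=[\{g(x)\}],& B_{ss'}&=[\Phi(B_s\times V_{s'})\cup\Phi(V_s\times B_{s'})].
\end{aligned}$$

By induction, $N_s\cup B_s\subseteq V_s$, and all three sets are nonempty and connected. For $B_{ss'}$, note that both parts contain $\Phi(B_s\times B_{s'})$. Every point of $V_s$ is the result of an evaluation with leaf values in $[x,\rho]$. For a point of $B_s$, the least leaf value can be taken to be exactly $x$. This is where we need the network to be correct on a whole interval of degrees.

Let $N,V,B$ be the unions of these sets over all shapes. They lie in $[-\delta,1+\delta]^d$, so each consists of at most $(4/\delta)^d$ cubes. The sets $N_s$ do not depend on the level. Both $N$ and $V$ are closed under Φ, and

$$\Phi(B\times V)\cup\Phi(V\times B)\subseteq\operatorname{int}B.\tag{8}$$

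By (7), the sets $B$ of two levels more than $2\varepsilon$ apart are disjoint.

Let $M$ be the set of connected components of $N$, so that $|M|\le(4/\delta)^d$. By continuity, Φ induces a binary operation on $M$. Let $\nu(s)$ be the component containing $N_s$. The map ν is surjective and satisfies $\nu(ss')=\nu(s)\nu(s')$. The next lemma shows that $M$ controls all levels at once.

*Lemma 5:* If $\nu(s_1)=\nu(s_1')$ and $\nu(s_2)=\nu(s_2')$, then at every level $B_{s_1s_2}$ and $B_{s_1's_2'}$ lie in the same component of $B$.

*Proof:* Take $z\in B_{s_1}$. By (8), $\Phi(\{z\}\times\nu(s_2))$ is a connected subset of $B$. It meets both $B_{s_1s_2}$ and $B_{s_1s_2'}$. The same argument in the first variable joins $B_{s_1s_2'}$ to $B_{s_1's_2'}$. ∎

### B. Existence of Fixed Points

A clock could avoid fixed points in two ways. It could pass through a long cycle of components, or it could rotate within one component. The next two lemmas treat these possibilities.

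The first uses the sampling argument for zero-sum games of [13]. A *pattern* over $M$ is a binary tree whose leaves are holes or elements of $M$.

*Lemma 6:* Let $M$ be a nonempty finite set with a binary operation. Let $a,b\ge1$ be integers with $2^b>\log|M|$. Then there are $u\in M$ and a pattern $G$ with $2^a$ holes such that $G(u,\dots,u)=u$. The pattern has depth at most $2a+2b$ and at most $2^a+a+2b$ inner vertices.

*Proof:* Let $\pi(u)$ be the value of the complete binary tree of depth $a$ with $u$ at all leaves. Write $u\Rightarrow v$ if $v$ is obtained from $\pi(u)$ by $b$ successive multiplications, on either side, by elements of $M$. Any $2^b$ elements $u_i$ have a common successor, namely the value of the complete tree with leaves $\pi(u_i)$.

Suppose that there are no $u,v$, equal or not, with $u\Rightarrow v\Rightarrow u$. Apply the minimax theorem to the skew-symmetric matrix with entries $\mathbf 1_{u\Rightarrow v}-\mathbf 1_{v\Rightarrow u}$. It gives a probability distribution λ on $M$ with
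$$\lambda\{u:u\Rightarrow v\}\le\lambda\{u:v\Rightarrow u\}\quad\text{for all }v.$$
The two sets are disjoint, so the left side is at most $1/2$. Hence $2^b$ independent samples from λ have a common successor with probability at most $|M|2^{-2^b}<1$, a contradiction.

Thus $u\Rightarrow v\Rightarrow u$ for some $u,v$. Start with the complete tree with $2^a$ holes, which sends $(u,\dots,u)$ to $\pi(u)$. Append $b$ multiplications to reach $v$, then $a$ to reach $\pi(v)$, and $b$ more to reach $u$. ∎

The second lemma is in the spirit of the topological obstructions to continuous averaging [22] and to polymorphisms of graphs [16]. It requires no symmetry or idempotence.

For a continuous self-map $f$ of a compact polyhedron, the *Lefschetz number* is the alternating sum of the traces of $f^*$ on rational cohomology. It is invariant under homotopy, and if it is nonzero then $f$ has a fixed point [11, Sec. 2.C].

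*Lemma 7:* Let $W\subset\mathbb R^d$ be a connected compact polyhedron, let $w\in W$, and let $H:W^p\to W$ be continuous, with $p>d$. For $S\subseteq\{1,\dots,p\}$, let $H_{S,w}(z)$ be the value of $H$ with $z$ at the positions in $S$ and $w$ elsewhere. Then $H_{S,w}$ has nonzero Lefschetz number for some nonempty $S$.

*Proof:* Let α be a homogeneous rational cohomology class of $W$, of degree at most $d$. By the Künneth formula [11, Sec. 3.2], its pullback under $H$ is a sum of cross products $\alpha_1\times\dots\times\alpha_p$ of homogeneous classes, with total degree at most $d$. Since $p>d$, each product has a factor $\alpha_j$ of degree 0. As $W$ is connected, this factor is a multiple of the unit.

The contribution of this product to $H_{S,w}^*\alpha$ is the cup product of the $\alpha_i$, with those for $i\notin S$ first pulled back by the constant map to $w$. That pullback fixes $\alpha_j$, so the contribution does not depend on whether $j\in S$. There is no cohomology in degrees above $d$, and consequently
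$$\sum_S(-1)^{|S|}H_{S,w}^*=0.$$
The corresponding signed sum of Lefschetz numbers also vanishes. The term for $S=\emptyset$ is 1, since that map is constant. Some other term must therefore be nonzero. ∎

We now combine these facts.

*Lemma 8:* There is a family of at most $4^d$ maps $f:\mathbb R^d\to\mathbb R^d$ with the following properties.

1) Each is a composition of $O(d+\ell)$ copies of Φ, of depth $O(\ell)$, with some arguments held constant.
2) At every level, $B$ contains an entire connected component of the fixed point set of one of the maps.

*Proof:* Choose $p=2^a$ with $d<p\le2d$. Apply Lemma 6 with $b=O(\ell)$, which is possible because $\log|M|\le d\log(4/\delta)$. Replace each element of $M$ in the pattern $G$ by a shape representing it. Choose $s$ with $\nu(s)=u$, and define the shapes
$$s^*=G(s,\dots,s),\qquad s^{**}=G(s^*,\dots,s^*).$$
Since $\nu(s^*)=\nu(s)$, the left subtrees of $s^*$ and $s^{**}$ have the same image under ν, and so do the right subtrees. By Lemma 5, at every level $B_{s^*}$ and $B_{s^{**}}$ lie in one component $W$ of $B$.

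For each shape $s'$ used as a constant in $G$, fix a point of $N_{s'}$. Composing Φ along $G$ with these constants gives a map $H:(\mathbb R^d)^p\to\mathbb R^d$. Also fix $w_1\in N_{s^*}$. Our family consists of the maps $H_{S,w_1}$ with $S\ne\emptyset$. It does not depend on the level, and it has the first property.

Now fix a level. By (8), $H$ takes values in $\operatorname{int}B$ whenever all its arguments lie in $V$ and at least one lies in $B$. The connected set $H(W^p)\subseteq B$ meets $B_{s^{**}}$, so it lies in $W$. Take $w_0\in B_{s^*}$. Lemma 7 gives a nonempty $S$ for which $H_{S,w_0}:W\to W$ has nonzero Lefschetz number.

Join $w_0$ to $w_1$ by a path $w_\tau$ in $V_{s^*}$, which is a connected finite union of cubes. Since $S$ is nonempty, $H_{S,w_\tau}(z)\in B$ for all $(z,\tau)\in W\times[0,1]$. By connectedness these values lie in $W$. Homotopy invariance now shows that $f=H_{S,w_1}$ has a fixed point in $W$.

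Finally, $B$ is closed and $f(B)\subseteq\operatorname{int}B$. The fixed points in $B$ therefore form a nonempty, relatively open and closed subset of the fixed point set of $f$. This proves the second property. ∎

### C. Counting the Fixed Points

We use the following consequence of [4]. Given $s\ge1$ real polynomials of degree at most $D\ge1$ in $d$ variables, partition $\mathbb R^d$ according to their signs in $\{-,0,+\}$. The parts have at most $(10sD)^d$ connected components in total. We apply this bound layer by layer, as in [3].

*Lemma 9:* The fixed point set of each map in Lemma 8 has $2^{O(dL^2\ell^3)}$ connected components.

*Proof:* The map is computed by a feedforward network with $\Lambda=O(L\ell)$ layers and $T=O(n(d+\ell))$ neurons. Let $D=(r+1)\deg Q$. Both $\log T$ and $\log D$ are $O(\ell)$.

Suppose that $\mathbb R^d$ has been partitioned so that, on each part, the neurons of the first $i$ layers are polynomials of degree at most $D^i$. Subdivide each part by comparing the inputs of the next layer with $R$ and $-R$. This gives the same property for $i+1$, and multiplies the number of parts by at most $(20TD^\Lambda)^d$.

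Each final part is defined by the signs of at most $2T$ polynomials of degree at most $D^\Lambda$. Its fixed points are defined by $d\le T$ further equations of at most that degree. The total number of components is thus at most
$$(30TD^\Lambda)^{d(\Lambda+1)}=2^{O(d\Lambda^2\ell)}.\qquad∎$$

The levels $0,3\varepsilon,6\varepsilon,\dots$ in $[0,\rho]$ give at least $\rho/(3\varepsilon)$ disjoint sets $B$. Each contains a component provided by Lemma 8. By Lemma 9,
$$\frac{\rho}{3\varepsilon}\le4^d\,2^{O(dL^2\ell^3)}.$$
Taking logarithms proves the main result.

*Theorem 4:* For every branching NFFRTA there is $c>0$ such that every $(\varepsilon,\delta)$-stable encoding with $n$ neurons, $L$ layers, and $d$ state neurons satisfies

$$dL^2\bigl(1+\log n+\log\log(1/\delta)\bigr)^3\ \ge\ c\log(1/\varepsilon).\tag{9}$$

This holds for first-order and high-order networks with arbitrary weights and an arbitrary output function, even if only the leaves of the input trees are graded.

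*Corollary 1:* Fix an NFFRTA $\mathcal A$, an integer $L\ge2$, and a sufficiently large constant $C$. Let $n(\varepsilon)$ be the least number of neurons in an $(\varepsilon,\varepsilon^C)$-stable encoding with at most $L$ layers. If $\mathcal A$ is not branching, then $n(\varepsilon)=O(1)$. If $\mathcal A$ is branching, then as $\varepsilon\to0$,
$$\Omega\!\left(\frac{\log(1/\varepsilon)}{(\log\log(1/\varepsilon))^3}\right)\le n(\varepsilon)\le O(\log(1/\varepsilon)).$$

*Proof:* The upper bounds are Theorems 1 and 2. An optimal encoding therefore has $\ell=O(\log\log(1/\varepsilon))$, and the lower bound follows from (9) and $d\le n$. ∎

Since $L\le n$ as well, (9) gives $n\ge(\log(1/\varepsilon))^{1/3-o(1)}$ for branching automata at this noise tolerance, with no restriction on the number of layers.

## V. Conclusion

We have classified max–min fuzzy tree automata by the cost of reading real membership degrees. With a fixed number of layers, at least two, and a noise tolerance that is a sufficiently high power of ε, the number of neurons is either bounded or $(\log(1/\varepsilon))^{1-o(1)}$. The rules of the automaton determine which case occurs. Growth requires both a branching automaton and a continuum of input degrees, since Theorems 2 and 3 remove it when either is absent.

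Three questions remain open. The bounds in Corollary 1 differ by a factor $(\log\log(1/\varepsilon))^3$. Our constructions use two sigmoid layers, while the lower bound also covers a single layer. Finally, (9) does not exclude encodings of bounded size whose tolerance is so small that $\log\log(1/\delta)=\Omega((\log(1/\varepsilon))^{1/3})$. One obstacle to excluding them lies in Lemma 6, since a finite digraph in which any two vertices have a common successor can have arbitrarily large girth [2].

## References

[1] V. Abadie, C. Hutter, and H. Bölcskei, "Recurrent neural networks approximate continuous functions," arXiv:2606.20325, 2026.

[2] Y. Anbalagan, H. Huang, S. Lovett, S. Norin, A. Vetta, and H. Wu, "Large supports are required for well-supported Nash equilibria," arXiv:1504.03602, 2015.

[3] P. L. Bartlett, V. Maiorov, and R. Meir, "Almost linear VC-dimension bounds for piecewise polynomial networks," *Neural Computat.*, vol. 10, pp. 2159–2173, 1998.

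[4] S. Basu, R. Pollack, and M.-F. Roy, "On the Betti numbers of sign conditions," *Proc. Amer. Math. Soc.*, vol. 133, pp. 965–974, 2005.

[5] R. C. Carrasco and M. L. Forcada, "Simple strategies to encode tree automata in sigmoid recursive neural networks," *IEEE Trans. Knowledge Data Eng.*, vol. 13, pp. 148–156, 2001.

[6] M. Casey, "The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction," *Neural Computat.*, vol. 8, pp. 1135–1178, 1996.

[7] J. Esparza, M. Luttenberger, and M. Schlund, "A brief history of Strahler numbers," in *Proc. Language and Automata Theory and Applications*, 2014, pp. 1–13.

[8] C. L. Giles, C. W. Omlin, and K. K. Thornber, "Equivalence in knowledge representation: Automata, recurrent neural networks, and dynamical fuzzy systems," *Proc. IEEE*, vol. 87, pp. 1623–1640, 1999.

[9] M. Gori, A. Küchler, and A. Sperduti, "On the implementation of frontier-to-root tree automata in recursive neural networks," *IEEE Trans. Neural Networks*, vol. 10, pp. 1305–1314, 1999.

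[10] M. Gori and A. Petrosino, "Encoding nondeterministic fuzzy tree automata into recursive neural networks," *IEEE Trans. Neural Networks*, vol. 15, pp. 1435–1449, 2004.

[11] A. Hatcher, *Algebraic Topology*. Cambridge, U.K.: Cambridge Univ. Press, 2002.

[12] L. Huang, L. Pang, and C. Ye, "Optimal all-time approximation and width separation in fixed ReLU recurrences," arXiv:2612.30035, 2026.

[13] R. J. Lipton and N. E. Young, "Simple strategies for large zero-sum games with applications to complexity theory," in *Proc. 26th ACM Symp. Theory of Computing*, 1994, pp. 734–740.

[14] W. Maass and P. Orponen, "On the effect of analog noise in discrete-time analog computations," *Neural Computat.*, vol. 10, pp. 1071–1095, 1998.

[15] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, pp. 837–842, 1934.

[16] S. Meyer and J. Opršal, "A topological proof of the Hell–Nešetřil dichotomy," arXiv:2409.12627, 2024.

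[17] C. W. Omlin and C. L. Giles, "Constructing deterministic finite-state automata in recurrent neural networks," *J. Assoc. Comput. Mach.*, vol. 43, pp. 937–972, 1996.

[18] C. W. Omlin, K. K. Thornber, and C. L. Giles, "Fuzzy finite-state automata can be deterministically encoded into recurrent neural networks," *IEEE Trans. Fuzzy Syst.*, vol. 6, pp. 76–89, 1998.

[19] A. Pinkus, "Approximation theory of the MLP model in neural networks," *Acta Numerica*, vol. 8, pp. 143–195, 1999.

[20] Á. Ságodi, G. Martín-Sánchez, P. Sokół, and I. M. Park, "Back to the continuous attractor," arXiv:2408.00109, 2024.

[21] L. N. Trefethen, *Approximation Theory and Approximation Practice*. Philadelphia, PA: SIAM, 2013.

[22] S. Weinberger, "On the topological social choice model," *J. Econ. Theory*, vol. 115, pp. 377–384, 2004.
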